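\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\1}{\mathds{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{\textbf{Asymptotic normality of infinite random forests without the Hoeffding decomposition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
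\maketitle

\begin{abstract}
We give a short proof of the central limit theorems of Mayala, Wintenberger, Tillier and Dombry for subsampling, under-sampling and Importance Sampling (IS) Infinite Random Forests (IRFs). The usual argument expands the forest into degenerate U-statistics of every order. We replace the expansion by the Cauchy--Schwarz inequality and one union bound: many independent subsamples rarely have two observations in common. The same lines cover both sampling schemes. The IS theorem follows from an algebraic identity, which also corrects its limiting variance. As an application, we rederive the limit theorems for bagged 1-Nearest Neighbor (1-NN) classifiers.
\end{abstract}

\section{Introduction}

Let $Y\in\{0,1\}$ be a label and let $X\in\mathcal X\subset\mathbb R^d$ be a vector of covariates. A random forest \citep{breiman} estimates the regression function
\[
\mu(\x):=\P(Y=1\mid X=\x),\qquad \x\in\mathcal X,
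\]
by averaging trees grown on resampled data. When one label is rare, each tree can be given a prescribed number of observations from each class \citep{clb}. This changes the target of the forest, and the original target is recovered by rescaling the odds. \citet{mayala} proved a Central Limit Theorem (CLT) for each of the three resulting estimators: the subsampling, under-sampling and Importance Sampling (IS) Infinite Random Forests (IRFs).

Such theorems are proved by showing that the forest is close to a sum of independent variables, its H\'ajek projection. The method goes back to \citet{hoeffding}, and \citet{mentch} applied it to forests with $n$ observations and subsample size $s=o(\sqrt n)$. For larger subsamples, the difficulty is to show that the remainder has order $s/n$. \citet{wager}, \citet{peng} and \citet{minsker} control it through the Hoeffding, or ANOVA, decomposition. They construct orthogonal components of every order, express the variances of the tree and of the forest through them, and compare the coefficients. The recent sharp bound of \citet{nikoo} rests on the same two variance formulas. \citet{mayala} carry out this program once for one sample and again for two. The multisample theorem of \citet{chenshao} does not suffice for their purpose, since its error involves $s^2/n$ in place of $s/n$.

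Our main objective is to prove the three CLTs without this decomposition. The conditional expectation of the remainder given at most one observation is zero. Conditioning it successively on $m$ independent subsamples therefore annihilates it, unless some pair of observations lies in all of them. That event has probability at most $n^2(s/n)^{2m}$. The Cauchy--Schwarz inequality allows us to take $m$-th roots, and the factor $n^2$ disappears as $m\to\infty$. No higher-order component is defined and no subsets are counted. Symmetry plays no part in this step, so one proof serves for one sample and for two.

The remainder bound itself is known for U-statistics from the works above. Our formulation for arbitrary families of subsets follows the variance drop lemma of \citet[Lemma~2]{madiman}, whose ANOVA proof can also be adapted to give the bound. Passing from an average of functions to an average of conditional expectations is the duality behind maximal correlation; see \citet{dks}. Taking roots to remove a prefactor is a standard way to bound the spectral gap of a Markov chain; see \citet[Chapters~12--13]{levin}. To our knowledge, this device has not been used for the H\'ajek remainder.

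The results we reprove are Theorems~4.1, 4.3 and~4.9 of \citet{mayala}, under the same hypotheses. The first two conclusions are unchanged. In the third, the printed variance is incorrect: it must be evaluated at the regression function of the biased model. We prove the corrected statement and give a counterexample to the printed one.

Section~\ref{sec:models} recalls the models and Section~\ref{sec:frame} the estimators. The CLTs are stated in Section~\ref{sec:clt} and proved in full in Appendix~\ref{app:main}. Section~\ref{sec:nn} and Appendix~\ref{app:nn} treat bagged 1-NN classifiers and are not needed for the main proof. Section~\ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notation and shortcuts.} We write $I_n=\{1,\dots,n\}$ and $\Z_A=(Z_i)_{i\in A}$ for $A\subset I_n$. The inner product and norm of $L^2(\P)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The test point $\x$ is fixed and is omitted from the estimators.

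\section{The original and the biased models}\label{sec:models}

In the original model, the observations $Z_i=(X_i,Y_i)$, $i\in I_n$, are i.i.d.\ copies of $(X,Y)$, and $p:=\P(Y=1)\in(0,1)$. The biased model keeps the law of $X$ given $Y$ and gives class $1$ a probability $p^*\in(0,1)$. The two classes are thus reweighted by
\[
\omega_0:=\frac{1-p^*}{1-p},\qquad \omega_1:=\frac{p^*}{p}.
\]
By Bayes' formula, the regression function $\mu^*$ of the biased model satisfies
\begin{equation}\label{eq:odds}
\mu^*=\frac{\omega_1\mu}{\omega_0(1-\mu)+\omega_1\mu},\qquad
\mu=g(\mu^*),\qquad
g(z):=\frac{cz}{1-z+cz},\quad c:=\frac{\omega_0}{\omega_1}.
\end{equation}

\section{Framework and hypotheses}\label{sec:frame}

\subsection{Infinite Random Forests (IRFs)}

A tree $T(\x;\mathbb U;\Z_S)$ is grown on the subsample $\Z_S$ with auxiliary randomness $\mathbb U$, by a rule that ignores the order of the observations. It returns the proportion of labels $1$ in the leaf containing $\x$, or $0$ if that leaf is empty. Hence $h_S:=\E[T(\x;\mathbb U;\Z_S)\mid\Z_S]$ is a function of $\Z_S$ with values in $[0,1]$. Given a random subset $\mathbb S$ of $I_n$, the IRF is
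\begin{equation}\label{eq:irf}
\hmu:=\sum_{S\subset I_n}\pi_Sh_S,\qquad \pi_S:=\P(\mathbb S=S).
\end{equation}

\subsection{The subsampling case}

The subsampling IRF $\hmu^s$ is obtained when $\mathbb S$ is uniform among the subsets of size $s$, where $1\le s\le n$. Let $T^s$ be the tree grown on $Z_1,\dots,Z_s$, and let $V_1^s:=\Var(\E[T^s\mid Z_1])$.

\begin{itemize}
\item[\textbf{(H1)}] \textbf{Lindeberg condition:} $nV_1^s\to\infty$ as $n\to\infty$.
\end{itemize}

\subsection{The under-sampling case}

As in \citet{mayala}, we condition on the class sizes $n_0$ and $n_1$. The data then consist of two independent i.i.d.\ samples $(Z_i^j)_{i\le n_j}$, $j=0,1$, which we index jointly by $I_n$. The under-sampling IRF $\hmu^*$ is obtained when $\mathbb S$ is the union of two independent uniform subsets, one of size $s_j$ from each class $j$, where $1\le s_j\le n_j$. Put $s=s_0+s_1$, let $T^{s_0,s_1}$ be the tree grown on the first $s_j$ observations of each class, and set
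\[
V_{1,j}:=\Var(\E[T^{s_0,s_1}\mid Z_1^j]),\qquad
v_n:=\frac{s_0^2V_{1,0}}{n_0}+\frac{s_1^2V_{1,1}}{n_1}.
\]

\begin{itemize}
\item[\textbf{(H1')}] \textbf{Lindeberg condition:} $(n_0\wedge n_1)(V_{1,0}\wedge V_{1,1})\to\infty$ as $n\to\infty$.
\end{itemize}

\section{Asymptotic normality of IRFs}\label{sec:clt}

\subsection{CLT for a general sampling scheme}

We need only one property of the sampling scheme, stated for some $\rho>0$.

\begin{itemize}
\item[\textbf{(S)}] \textbf{Sampling condition:} $\P(i\in\mathbb S)\le\rho$ for all $i$, and $\P(\{i,i'\}\subset\mathbb S)\le\rho^2$ for all $i\ne i'$.
\end{itemize}

\begin{prp}\label{prp:main}
Let $Z_1,\dots,Z_n$ be independent, let each $h_S$ be a measurable function of $\Z_S$ with values in $[0,1]$, and let $\hmu$ be given by \eqref{eq:irf}. Define
\[
\xi_i:=\E[\hmu\mid Z_i]-\E[\hmu],\qquad
R:=\hmu-\E[\hmu]-\sum_{i=1}^n\xi_i,\qquad
\sigma^2:=\sum_{i=1}^n\E[\xi_i^2].
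\]
Under \textbf{(S)}, we have $\|R\|\le\rho$ and $|\xi_i|\le\rho$ for all $i$. If all these objects depend on $n$ and $\sigma/\rho\to\infty$, then $(\hmu-\E[\hmu])/\sigma\tod\N(0,1)$.
\end{prp}
\begin{proof}
See Appendix~\ref{app:prp}.
\end{proof}

\subsection{CLT for the two forests}

With $\rho$ equal to the largest sampling fraction, each of \textbf{(H1)} and \textbf{(H1')} implies $\sigma/\rho\to\infty$. This gives the next two theorems.

\begin{thm}\label{thm:sub}
Under \textbf{(H1)},
\[
\sqrt{\frac{n}{s^2V_1^s}}\,\big(\hmu^s-\E[\hmu^s]\big)\tod\N(0,1),\qquad n\to\infty.
\]
\end{thm}

\begin{thm}\label{thm:under}
Under \textbf{(H1')},
\[
v_n^{-1/2}\big(\hmu^*-\E[\hmu^*]\big)\tod\N(0,1),\qquad n\to\infty.
\]
\end{thm}
\begin{proof}
Both theorems are proved in Appendix~\ref{app:two}.
\end{proof}

\begin{rem}
The proof uses less than \textbf{(H1')}. It is enough that $n_jV_{1,j}\to\infty$ for a class $j=j(n)$ with the largest sampling fraction $s_j/n_j$. When $s_0=s_1$, this is a condition on the minority class alone.
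\end{rem}

\subsection{CLT after the importance sampling correction}

The IS estimator applies an empirical version of the map $g$ in \eqref{eq:odds}.

\begin{dfn}[IS-IRF]
The importance sampling IRF is $\hmu_{IS}:=g_n(\hmu^*)$, where
\[
g_n(z):=\frac{c_nz}{1-z+c_nz},\qquad c_n:=\frac{n_1s_0}{n_0s_1}.
\]
\end{dfn}

Two further hypotheses are needed.
\begin{itemize}
\item[\textbf{(G0)}] \textbf{Proportional classes:} $n_1/n\to p$ and $s_1/s\to p^*$.
\item[\textbf{(H2')}] \textbf{Bias condition:} $\E[\hmu^*]-\mu^*(\x)=o(\sqrt{v_n})$.
\end{itemize}

\begin{thm}\label{thm:is}
Under \textbf{(H1')}, \textbf{(H2')} and \textbf{(G0)},
\[
v_n^{-1/2}\big(\hmu_{IS}-g_n(\E[\hmu^*])\big)\tod\N(0,V^R(\x)),\qquad n\to\infty,
\]
where
\begin{equation}\label{eq:VR}
V^R(\x):=g'(\mu^*(\x))^2=
\frac{\big(pp^*(1-p)(1-p^*)\big)^2}
{\big((1-p)p^*(1-\mu^*(\x))+p(1-p^*)\mu^*(\x)\big)^4}.
\end{equation}
\end{thm}
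\begin{proof}
See Appendix~\ref{app:is}.
\end{proof}

In each theorem, Slutsky's lemma lets us replace the centering term by the target whenever their normalized difference tends to zero. The target is $\mu(\x)$ for $\hmu^s$ and $\hmu_{IS}$, and $\mu^*(\x)$ for $\hmu^*$. This gives Corollaries~4.2, 4.7 and~4.10 of \citet{mayala}, the last with the variance \eqref{eq:VR}.

\begin{rem}\label{rem:correction}
Theorem~4.9 of \citet{mayala} has $\mu(\x)$ in place of $\mu^*(\x)$ in \eqref{eq:VR}, and it fails in that form. Take $X$ uniform on $[0,1]$ and independent of $Y$, with $p=1/4$ and $\x=0$. Take $s_0=s_1=1$, so that $p^*=1/2$, and use the leaf $[0,X_1^0\wedge X_1^1]$. The tree is $\1\{X_1^1<X_1^0\}$. Hence $V_{1,0}=V_{1,1}=1/12$ and $\E[\hmu^*]=1/2=\mu^*(\x)$, and all three hypotheses hold. The limiting variance is $g'(1/2)^2=9/16$, whereas the printed formula gives $g'(1/4)^2=144/625$.
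\end{rem}

\section{Application to bagged 1-Nearest Neighbors}\label{sec:nn}

\subsection{Main results}

The tree now returns the label of the subsample point closest to $\x$ in the max-norm. We assume $s_1=p^*s+O(1)$ in the under-sampling case, together with the following conditions.

\begin{itemize}
\item[\textbf{(D)}] \textbf{Distance condition:} $F(r):=\P(\|X-\x\|_\infty\le r)$ is continuous.
\item[\textbf{(X)}] \textbf{Design condition:} near $\x$, the covariate $X$ has a density bounded away from zero.
\item[\textbf{(G1)}] \textbf{Smoothness:} $\mu$ is Lipschitz.
\end{itemize}
Here and in Appendix~\ref{app:nn}, we abbreviate $\mu(\x)$ and $\mu^*(\x)$ to $\mu$ and $\mu^*$.

\begin{prp}\label{prp:nn}
Under these assumptions, as $s\to\infty$, we have $\E[T^s]=\mu+O(s^{-1/d})$, $\E[T^{s_0,s_1}]=\mu^*+O(s^{-1/d})$, and
\[
2sV_1^s\to\mu(1-\mu),\qquad
2s_0V_{1,0}\to(\mu^*)^2(1-\mu^*),\qquad
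2s_1V_{1,1}\to\mu^*(1-\mu^*)^2.
\]
\end{prp}
\begin{proof}
See Appendix~\ref{app:nnprp}.
\end{proof}

\begin{cor}\label{cor:nn}
Suppose also that $s/n\to0$ and $n/s^{1+2/d}\to0$. Then
\begin{align*}
\sqrt{2n/s}\,(\hmu^s-\mu)&\tod\N\big(0,\ \mu(1-\mu)\big),\\
\sqrt{2n/s}\,(\hmu^*-\mu^*)&\tod\N\big(0,\ \mu^*(1-\mu^*)\{\omega_0\mu^*+\omega_1(1-\mu^*)\}\big),\\
\sqrt{2n/s}\,(\hmu_{IS}-\mu)&\tod\N\big(0,\ \mu(1-\mu)\{\omega_0(1-\mu)+\omega_1\mu\}\big).
\end{align*}
The last two limits hold for almost every sequence of class sizes.
\end{cor}
\begin{proof}
See Appendix~\ref{app:nncor}.
\end{proof}

\subsection{Discussion}

The first two limits are Corollaries~5.4 and~5.9 of \citet{mayala}. The third replaces their Corollary~5.11, which relies on the constant discussed in Remark~\ref{rem:correction}. For $0<\mu<1$ and a common value of $s$, the ratio of the IS variance to the subsampling variance is
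\[
\omega_0(1-\mu)+\omega_1\mu=1+(\omega_1-\omega_0)(\mu-p).
\]
When $p^*>p$, rebalancing therefore lowers the variance exactly at the points where $\mu(\x)<p$.

\section{Conclusion and perspectives}\label{sec:concl}

The largest sampling fraction $\rho$ bounds both the H\'ajek remainder of a forest and each term of its projection. The single condition $\sigma/\rho\to\infty$ thus makes the remainder negligible and gives Lindeberg's condition. Since only inclusion probabilities enter, Proposition~\ref{prp:main} also covers any number of classes, and base learners that depend on the order of the observations. For a specific tree, it remains to bound $\sigma$ from below and to control the bias.

\appendix

\section{Proofs of Section~\ref{sec:clt}}\label{app:main}

We use the classical CLT in the following form \citep[a case of Theorem~27.2]{billingsley}. Suppose that, for each $n$, we have finitely many independent centered variables whose variances sum to $1$, all bounded in absolute value by a constant $\varepsilon_n\to0$. Then their sum converges in distribution to $\N(0,1)$.

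\subsection{Proof of Proposition~\ref{prp:main}}\label{app:prp}

For $A\subset I_n$, let $P_A:=\E[\,\cdot\mid\Z_A]$, an orthogonal projection of $L^2(\P)$. By independence, $P_A$ integrates out the coordinates outside $A$. Together with the definition of $R$, this gives
\begin{equation}\label{eq:facts}
P_AP_B=P_{A\cap B},\qquad\text{and}\qquad P_AR=0\ \text{ if }|A|\le1.
\end{equation}
To bound $R$ we may assume $R\neq0$. Set
\[
f:=R/\|R\|,\qquad K:=\sum_S\pi_SP_S,\qquad a_m:=\langle f,K^mf\rangle.
\]
By \eqref{eq:facts}, $f$ is orthogonal to the constants and to every $\xi_i$. Since $h_S=P_Sh_S$ and $\|h_S\|\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:one}
\|R\|^2=\langle f,\hmu\rangle^2
=\Big(\sum_S\pi_S\langle P_Sf,h_S\rangle\Big)^2
\le\sum_S\pi_S\|P_Sf\|^2=a_1.
\end{equation}
Since $K$ is self-adjoint, the same inequality gives
\begin{equation}\label{eq:two}
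a_m^2\le\|K^mf\|^2=a_{2m}.
\end{equation}
Let $\mathbb S_1,\dots,\mathbb S_m$ be independent copies of $\mathbb S$. By \textbf{(S)}, a given pair of indices lies in all of them with probability at most $\rho^{2m}$. Expanding $K^m$ with \eqref{eq:facts} and taking a union bound over pairs, we get
\begin{equation}\label{eq:three}
a_m=\sum_{S_1,\dots,S_m}\pi_{S_1}\cdots\pi_{S_m}\|P_{S_1\cap\dots\cap S_m}f\|^2
\le\P(|\mathbb S_1\cap\dots\cap\mathbb S_m|\ge2)\le n^2\rho^{2m}.
\end{equation}
When $m$ is a power of $2$, \eqref{eq:one}--\eqref{eq:three} yield
\[
\|R\|^2\le a_1\le a_m^{1/m}\le n^{2/m}\rho^2.
\]
Letting $m\to\infty$ with $n$ fixed proves $\|R\|\le\rho$.

Next, $h_S$ is independent of $Z_i$ when $i\notin S$, so
\begin{equation}\label{eq:xi}
\xi_i=\sum_{S\ni i}\pi_S\big(\E[h_S\mid Z_i]-\E[h_S]\big).
\end{equation}
Hence $|\xi_i|\le\P(i\in\mathbb S)\le\rho$. If $\rho/\sigma\to0$, the classical CLT applies to the variables $\xi_i/\sigma$, while $R/\sigma\to0$ in $L^2$. Slutsky's lemma completes the proof.\qed

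\subsection{Proof of Theorems~\ref{thm:sub} and~\ref{thm:under}}\label{app:two}

For under-sampling, put $\rho_j:=s_j/n_j$ and $\rho:=\rho_0\vee\rho_1$. An observation of class $j$ is drawn with probability $\rho_j$. Two observations are both drawn with probability $\rho_0\rho_1$ if their classes differ, and with probability $\rho_j(s_j-1)/(n_j-1)\le\rho_j^2$ if both are in class $j$. Thus \textbf{(S)} holds.

For an observation $i$ of class $j$, the differences in \eqref{eq:xi} all coincide, by the symmetry of the tree, and have variance $V_{1,j}$. Their weights sum to $\rho_j$. Therefore, under \textbf{(H1')},
\begin{equation}\label{eq:ratio}
\sigma^2=\sum_jn_j\rho_j^2V_{1,j}=v_n,\qquad
\frac{\sigma^2}{\rho^2}\ge\min_jn_jV_{1,j}\to\infty.
\end{equation}
Subsampling is the same computation with all observations in one group: $\rho=s/n$, $\sigma^2=s^2V_1^s/n$, and $\sigma^2/\rho^2=nV_1^s\to\infty$ under \textbf{(H1)}. Proposition~\ref{prp:main} gives both theorems.\qed

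\subsection{Proof of Theorem~\ref{thm:is}}\label{app:is}

Centered functions of different observations are orthogonal, so Bessel's inequality gives $s_0V_{1,0}+s_1V_{1,1}\le\|T^{s_0,s_1}\|^2\le1$. Hence $v_n\le\rho$, and $v_n\le\rho^2/v_n\to0$ by \eqref{eq:ratio}. Then \textbf{(H2')} gives $\E[\hmu^*]\to\mu^*(\x)$, and Theorem~\ref{thm:under} gives $\hmu^*\to\mu^*(\x)$ in probability. For $y,z\in[0,1]$,
\begin{equation}\label{eq:identity}
g_n(y)-g_n(z)=\frac{c_n}{(1-y+c_ny)(1-z+c_nz)}\,(y-z).
\end{equation}
Take $y=\hmu^*$ and $z=\E[\hmu^*]$. By \textbf{(G0)}, $c_n\to c>0$, so the fraction tends to $g'(\mu^*(\x))$ in probability. Theorem~\ref{thm:under} and Slutsky's lemma give the result.\qed

\section{Proofs of Section~\ref{sec:nn}}\label{app:nn}

\subsection{Proof of Proposition~\ref{prp:nn}}\label{app:nnprp}

Let $\eta=\mu$ for subsampling and $\eta=\mu^*$ for under-sampling. By \textbf{(D)}, the variable $W:=F(\|X-\x\|_\infty)$ is uniform on $(0,1)$, and the nearest neighbor is a.s.\ the unique point with the smallest $W$. By \textbf{(X)}, there is $\kappa>0$ such that $F(r)\ge\kappa r^d$ for small $r$. With \textbf{(G1)}, this gives
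\[
q(u):=\P(Y=1\mid W=u)=\mu+O(u^{1/d}).
\]
Given $Y=j$, the variable $W$ has the bounded density $f_j$, where $f_0=(1-q)/(1-p)$ and $f_1=q/p$. Its survival function is thus $G_j(u)=1+O(u)$.

\medskip
\noindent\emph{The mean.} Consider a sample of size $k$, with $s-1\le k\le2s$. For subsampling it is i.i.d. For under-sampling it has $k_j$ points of class $j$, with $k_1=p^*k+O(1)$. Let $M$ be its smallest value of $W$, and let $J$ be the corresponding label.

In the first case, $\E[J\mid M=u]=q(u)$. In the second, $(M,J)$ has density $k_jf_jG_j^{k_j-1}G_{1-j}^{k_{1-j}}$ on $\{J=j\}$, so
\[
\E[J\mid M=u]=\frac{k_1f_1(u)G_0(u)}{k_1f_1(u)G_0(u)+k_0f_0(u)G_1(u)}.
\]
After division by $k$, the two terms of the denominator equal $\omega_1\mu$ and $\omega_0(1-\mu)$, up to $O(u^{1/d}+1/s)$. These constants have a positive sum. By \eqref{eq:odds}, we have in both cases
\begin{equation}\label{eq:label}
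\E[J\mid M]=\eta+O(M^{1/d}+1/s),
\end{equation}
the bound being trivial when $M$ is not small.

The probability $\P(M>u)$ equals $(1-u)^k$ in the first case. It is at most $(1-u)^{k_0\wedge k_1}$ in the second, because $(1-p)G_0(u)+pG_1(u)=1-u$. Hence, for each $\alpha>0$,
\begin{equation}\label{eq:mean}
\E[M^\alpha]=O(s^{-\alpha}),\qquad\text{and so}\qquad\E[J]=\eta+O(s^{-1/d}).
\end{equation}
Taking $k=s$ proves the statements on the means.

\medskip
\noindent\emph{The variance.} Single out one point $Z$ of the subsample, of class $j$ in the under-sampling case, with associated pair $(W,Y)$. Let $(M,J)$ refer to the other $s-1$ points. The tree equals $J+(Y-J)\1\{W<M\}$, and $J$ is independent of $Z$. The required variance is therefore that of
\[
\psi:=\E[(Y-J)\1\{W<M\}\mid Z].
\]
As $W$ has a bounded density, $|\E[\psi]|\le\P(W<M)=O(\E[M])=O(1/s)$. Let $(M',J')$ come from an independent copy of the other $s-1$ points. Then
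\begin{align*}
\E[\psi^2]&=\E\big[(Y-J)(Y-J')\1\{W<M\wedge M'\}\big]\\
&=\E\big[(Y-\eta)^2\1\{W<M\wedge M'\}\big]+O(s^{-1-1/d}).
\end{align*}
For the second line, condition on $(Z,M,M')$ and use \eqref{eq:label}. The error is at most a constant times $\E[(M^{1/d}+1/s)\1\{W<M\}]=O(\E[M^{1+1/d}+M/s])$, and \eqref{eq:mean} applies.

The event $\{W<M\wedge M'\}$ says that $Z$ is the nearest of the $2s-1$ pooled points. Let $J''$ be the label of the nearest pooled point. By exchangeability, the main term equals
\[
\frac{\E[(J''-\eta)^2]}{2s-1}\quad\text{(subsampling)},\qquad
\frac{(j-\eta)^2\,\P(J''=j)}{2s_j-1}\quad\text{(under-sampling)}.
\]
Since $\P(J''=1)\to\eta$ by \eqref{eq:mean}, the three limits follow.\qed

\subsection{Proof of Corollary~\ref{cor:nn}}\label{app:nncor}

By the law of the iterated logarithm, $n_1/n=p+O(\sqrt{(\log n)/n})$ almost surely. Fix such a sequence of class sizes.

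For $\hmu^s$ and $\hmu^*$, Proposition~\ref{prp:nn} shows that the bias is $O(s^{-1/d})=o(\sqrt{s/n})$, and that $2n\sigma^2/s$ tends to the stated variance. Moreover $\rho^2=O(s^2/n^2)=o(s/n)$. If the stated variance is positive, then $\sigma/\rho\to\infty$ and Proposition~\ref{prp:main} gives the limit. If it is zero, the same proposition gives $\|\hmu-\E[\hmu]\|\le\sigma+\rho=o(\sqrt{s/n})$, which is the required degenerate limit.

For $\hmu_{IS}$, note that $n=o(s^3)$. Therefore
\[
g_n(\mu^*)-\mu=O(|c_n-c|)=O\big(1/s+\sqrt{(\log n)/n}\big)=o(\sqrt{s/n}).
\]
Identity \eqref{eq:identity}, with $y=\hmu^*$ and $z=\mu^*$, now gives a normal limit whose variance is $g'(\mu^*)^2$ times the limiting variance for $\hmu^*$. Put $D:=\omega_0(1-\mu)+\omega_1\mu$. By \eqref{eq:odds},
\[
\mu^*(1-\mu^*)=\frac{\omega_0\omega_1\mu(1-\mu)}{D^2},\qquad
\omega_0\mu^*+\omega_1(1-\mu^*)=\frac{\omega_0\omega_1}{D},\qquad
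g'(\mu^*)=\frac{D^2}{\omega_0\omega_1}.
\]
The variance is thus $\mu(1-\mu)D$.\qed

\end{document}
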